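# DIME: Disagreement as Memory for Optimal Decentralized Learning without Optimizer State on Non-IID Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized optimizers with optimal rates keep several model-sized vectors at every client, such as a gradient accumulator, a momentum and a drift correction. Block-wise methods for fine-tuning large models discard most of this state and try to compensate with the discrepancy between neighboring models. We prove that the discrepancy can replace the state entirely. On any connected network, $N$ clients that store only their current models can simulate any coordinatewise optimizer that uses at most $N$ vectors. In particular, plain decentralized SGD, with predetermined client-dependent step sizes and consensus gains, attains the optimal sample complexity on heterogeneous nonconvex problems. With three or more clients it also attains Nesterov's accelerated rate, which predetermined step sizes cannot deliver on one machine. The number of communication rounds is optimal up to one logarithm, and up to a constant on paths and rings. In contrast, ordinary model averaging needs polynomially more rounds under every step-size schedule. Memory is counted in vectors rather than bits, and we show that large consensus gains are a necessary price.

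## 1 Introduction

Much of the memory used in full-parameter fine-tuning goes to the vectors that the optimizer keeps beside the model. Decentralized training on non-IID data typically adds another such vector to correct client drift. The known decentralized methods with optimal or nearly optimal rates all rely on auxiliary state [10–14].

DECA [1] reduces this cost by keeping Adam's state for one block of parameters and erasing it at each block switch. To compensate, it feeds the *consensus discrepancy*, the gap between a client's model and the average of its neighborhood, back into the update. Its guarantee assumes bounded gradients and a condition on its own trajectory at block switches. Two basic questions remain. What is lost when clients give up their optimizer state? How much of it can the discrepancy recover?

We study the extreme case, in which a client keeps no state at all. It can only subtract from its model a multiple of a stochastic gradient or a multiple of its discrepancy. This is the original form of decentralized gradient descent [4], and existing results suggest that it is inherently slow. Its known rates contain a polynomial drift term [5]. No linear, time-invariant method with one vector per client and the same rule at every client converges exactly [6]. On one machine, predetermined step sizes improve the dependence on the condition number $\kappa$ to about $\kappa^{0.786}$, but not to $\sqrt\kappa$ [7–9].

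We show that these obstacles disappear once clients may use different coefficients, of either sign. A network holds $N$ copies of the model and needs only one of them to record its position. Our algorithm, **DIME**, stores the optimizer state in small differences between the copies. We make three contributions.

- **A simulation theorem.** Stateless clients can run minibatch SGD when $N\ge2$, Nesterov's method when $N\ge3$, and Adam when $N\ge4$. Each iteration costs about as many rounds as one accelerated averaging. For SGD and Nesterov's method, every operation is linear.
- **Optimal rates without state.** We match the known lower bounds for methods with unlimited memory, in the nonconvex and the strongly convex case, up to one logarithm in communication. Heterogeneity enters only through that logarithm.
- **A separation from averaging.** We determine the round complexity of ordinary decentralized SGD on nonconvex problems, over all step-size schedules. It is of order $\varepsilon^{-3}$, compared with $\varepsilon^{-2}$ for DIME.

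These results concern the power of a class of algorithms. The hidden state occupies low-order digits of the models, so we do not claim a saving in bits, and we report no experiments.

Sec. 2 sets up the model and Sec. 3 describes DIME. Sec. 4 states the results, Sec. 5 discusses earlier work, and Sec. 6 concludes. All proofs are in the appendices.

## 2 System Model and Preliminaries

There are $N\ge2$ clients, who wish to minimize
$$f(x)=\frac1N\sum_{i=1}^Nf_i(x),\qquad f_i(x)=\mathbb E_{\xi\sim\mathcal D_i}F_i(x;\xi),\qquad x\in\mathbb R^d .$$
They communicate through a fixed mixing matrix $W$, with Laplacian $\mathcal L=I-W$. Client $i$ stores one vector $x_i$, and $X\in\mathbb R^{N\times d}$ has these vectors as rows. All clients start from the same point, which we take to be $0$. The discrepancy of client $i$ is
$$h_i=x_i-\sum_jw_{ij}x_j=(\mathcal LX)_i .$$

A **stateless method** is a sequence, fixed in advance, of steps of two kinds:
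$$\text{local step: }\ x_i\leftarrow x_i-\gamma_i\nabla F_i(x_i;\xi_i),\qquad\qquad\text{gossip round: }\ x_i\leftarrow x_i-b_ih_i. \tag{1}$$
The step sizes $\gamma_i$ and the gains $b_i$ are real numbers that may depend on the client and on the step. To simulate a nonlinear optimizer, we also allow $b_ih_i$ to be replaced by a fixed Lipschitz function of $h_i$, applied coordinatewise and vanishing at $0$. Its Lipschitz constant is then called the gain.

An **averaging method** is the familiar variant [5]. All clients use a common step size in $[0,1/L]$, which may vary with time, where $L$ is the smoothness constant. Each round multiplies $X$ by an arbitrary nonnegative row-stochastic matrix.

The optimizers to be simulated are centralized. An **$r$-register method** keeps vectors $s=(s_1,\dots,s_{r-1})$, initially zero, of which $y=s_1$ is the model. In iteration $t$ it averages $R_t$ stochastic gradients at $y^t$ from every client, obtaining $g^t$. It loads $g^t/L$ into a last register $s_r$, applies at most $k$ elementary operations, and discards $s_r$. We write
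$$s^{t+1}=\Phi_t(s^t,g^t/L).$$
For a bound $M\ge1$, an elementary operation is one of the following.

1. Recombine the $r$ registers by a matrix $A$ with $\|A\|\le M$ and $Ae_1=e_1$. The second condition says that the method commutes with translations of the model.
2. Apply to each coordinate of $s_r$ an $M$-Lipschitz function that vanishes at $0$.

Minibatch SGD has $r=2$, and Nesterov's method has $r=3$. Adam, with denominator $\sqrt{v+\epsilon_0}$ and bounded stochastic gradients, has $r=4$. To see this, put $u=(v_++\epsilon_0)^{-1/2}-\epsilon_0^{-1/2}$ and write
$$\frac{m}{\sqrt{v+\epsilon_0}}=\frac{(u+m)^2-(u-m)^2}{4}+\frac m{\sqrt{\epsilon_0}} .$$
After $m$ and $v$ have been updated, the two squares can be formed one at a time in $s_r$. Squaring is made Lipschitz by truncating it outside the range of values that occur.

A stateless simulation has to overcome three difficulties.

- **Client drift.** A client can accumulate gradients only by moving its model, and then later gradients are evaluated at the wrong point.
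- **No spare client.** Every client holds data of its own, so every model must stay near $y$.
- **Erasure by gossip.** Averaging the gradients requires removing disagreement, which would also remove anything stored in it.

Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm for states, and the spectral norm for matrices that act on states. For a random state $Z$ we write $\|Z\|_{\mathbb E}=(\mathbb E\|Z\|^2)^{1/2}$.

## 3 Our Algorithm

### 3.1 Overview

Take two clients at a common point $y$, with all mixing weights equal to $1/2$. The first takes $R$ tiny descent steps and the second takes $R$ tiny *ascent* steps. They reach
$$x_1=y-\delta g_1/L,\qquad x_2=y+\delta g_2/L,$$
where $g_i$ is the mean of the gradients of client $i$. For small $\delta$, neither client has drifted. Yet their discrepancies are $\mp\delta\bar g/L$, where $\bar g=(g_1+g_2)/2$. The disagreement now holds the global minibatch gradient. One gossip round with gains $\mp1/\delta$ moves both clients by $-\bar g/L$.

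Momentum is harder, because it has to survive from one iteration to the next. On a general graph, gossip must preserve a few chosen patterns of disagreement, average the gradients into another pattern, and erase everything else. It must do so at the accelerated rate, although a client sees only its aggregate discrepancy $h_i$ and cannot keep even that.

### 3.2 Algorithm Design

Choose any $r$ clients, say $P=\{1,\dots,r\}$, and call them *anchors*. Let $U$ be the set of the other clients, which may be empty, and let $\Pi$ denote restriction to the rows in $P$. Define
$$H=\begin{pmatrix}I\\-\mathcal L_{UU}^{-1}\mathcal L_{UP}\end{pmatrix},\qquad K=H^\top\mathcal LH .$$
If the anchors hold $x$, then $Hx$ is the state in which every other client has zero discrepancy. In that state, the discrepancies of the anchors are $Kx$.

Let $\psi=(1,\dots,1,1-r)^\top\in\mathbb R^r$, and let $u_2,\dots,u_{r-1}$ be an orthonormal basis of $\{\mathbf 1,\psi\}^\perp$. For small parameters $\theta\le\delta$, set
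$$a_i=\begin{cases}1,&i\in U,\\ \theta/\psi_i,&i\in P,\end{cases}\qquad\qquad Q=\Big[\ \mathbf 1,\ \ \delta u_2,\ \dots,\ \delta u_{r-1},\ \ -\theta\delta N\frac{\psi}{\|\psi\|^2}\ \Big]. \tag{2}$$
The registers $s$ are represented by the network state
$$Es:=HQ\binom s0=\mathbf 1\,y^\top+\delta\sum_{j=2}^{r-1}(Hu_j)\,s_j^\top . \tag{3}$$
In this state every client, including every anchor, is close to $y$.

> **Algorithm 1: DIME (iteration $t$, client $i$)**
>
> 1. *Accumulate.* Repeat $R_t$ times: $x_i\leftarrow x_i-\dfrac{\delta a_i}{R_tL}\nabla F_i(x_i;\xi_i)$.
> 2. *Collect.* For $j=1,\dots,n$: $x_i\leftarrow x_i-\alpha_ja_ih_i$.
> 3. *Update.* For each gain vector $b$ in a list of constant length determined by $\Phi_t$: run RELAX, then let each anchor set $x_p\leftarrow x_p-b_ph_p$.
> 4. Run RELAX.
>
> RELAX: for $j=1,\dots,n'$, each client in $U$ sets $x_i\leftarrow x_i-\alpha'_jh_i$.

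The numbers $\alpha_j$ and $\alpha'_j$ are the reciprocal roots of the polynomials of Lemma A.2. RELAX leaves the anchors fixed and brings the state close to $H\Pi X$.

During collection the anchors barely move, so the registers survive. At the same time, $\sum_ix_i/a_i$ is conserved exactly. As the other clients return to their places, this conservation law forces the sum of all their gradients into the pattern $\psi$ on the anchors. That pattern is the last register.

The update stage then applies $\Phi_t$ to the registers. Lemmas A.3 and A.4 construct the list of gains that does this.

## 4 Analysis

We use three standard assumptions. None of them bounds the gradients or their dissimilarity across clients.

**Assumption 4.1 (Smoothness).** Each $\nabla f_i$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.

**Assumption 4.2 (Noise).** Samples are independent. Stochastic gradients are unbiased and have variance at most $\sigma^2$.

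**Assumption 4.3 (Network).** $W$ is nonnegative, symmetric and doubly stochastic. The second smallest eigenvalue of $\mathcal L$ is at least $\lambda\in(0,1]$. We write $\chi=1/\lambda$.

Let $G$ be an upper bound on $\sigma+\max_i\|\nabla f_i(0)\|$. Our main result says that DIME runs the centralized method up to an arbitrarily small perturbation in each iteration.

**Theorem 4.4 (Simulation).** *Suppose Assumptions 4.1–4.3 hold. Take an $r$-register method with $2\le r\le N$, let $\eta\in(0,1/2]$, and put $\Xi=N\chi M/\eta$. There is a stateless method whose iteration $t$ consists of $R_t$ local steps and*
$$O\big(\sqrt\chi\,\log\Xi\big)$$
*gossip rounds, with gains at most $\Xi^{O(1)}$, that has the following property. There are registers $s^t$, determined by the samples drawn before iteration $t$, such that $s^0=0$ and*
$$s^{t+1}=\Phi_t\Big(s^t,\ \frac{\nabla f(y^t)+\nu^t}{L}\Big)+e^t .$$
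*The noise $\nu^t$ has mean zero given those samples, and $\mathbb E\|\nu^t\|^2\le\sigma^2/(NR_t)$. Moreover, if $x_i^t$ is the model of client $i$ at the start of iteration $t$, then*
$$\|e^t\|_{\mathbb E}\le\eta S_t,\qquad\max_i\|x_i^t-y^t\|_{\mathbb E}\le\eta S_t,\qquad\text{where } S_t=\frac GL+\max_{u\le t}\|s^u\|_{\mathbb E}.$$
*The same holds with $O(N)$ rounds per iteration if the bound on the gains is dropped. The constants depend only on $r$ and $k$. If the simulated method is linear, so are all the gossip rounds.*

Write $\Gamma=\min\{N,\ \sqrt\chi\log\Xi\}$ for the cost of an iteration. The next two results use only the linear steps (1).

**Corollary 4.5 (Nonconvex objectives).** *Let $N\ge2$ and $\varepsilon^2\le L\Delta$. There is a stateless method such that any client's model, taken at a uniformly random iteration, satisfies $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon^2$. It uses*
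$$O\Big(\frac{L\Delta\sigma^2}{N\varepsilon^4}+\frac{L\Delta}{\varepsilon^2}\Big)\ \text{samples per client}\qquad\text{and}\qquad O\Big(\Gamma\,\frac{L\Delta}{\varepsilon^2}\Big)\ \text{rounds},$$
*where $\Xi$ is polynomial in $N$, $\chi$, $L\Delta/\varepsilon^2$ and $G/\varepsilon$.*

**Corollary 4.6 (Acceleration without momentum).** *Let $N\ge3$ and $\varepsilon\le\Delta$. Let $f$ be $\mu$-strongly convex, and put $\kappa=L/\mu$. There is a stateless method after which every client satisfies $\mathbb Ef(x_i)-\min f\le\varepsilon$. It uses*
$$O\Big(\frac{\sigma^2}{N\mu\varepsilon}+\sqrt\kappa\log\frac{2\Delta}\varepsilon\Big)\ \text{samples per client}\qquad\text{and}\qquad O\Big(\Gamma\sqrt\kappa\log\frac{2\Delta}\varepsilon\Big)\ \text{rounds},$$
*where $\Xi$ is polynomial in $N$, $\chi$, $\kappa$, $\Delta/\varepsilon$ and $G^2/(L\varepsilon)$.*

The sample counts match the lower bounds for first-order methods with unlimited memory [13, 15, 16]. The corresponding lower bounds on rounds are $\Omega(\sqrt\chi L\Delta/\varepsilon^2)$ [12, 13] and $\Omega(\sqrt{\chi\kappa}\log(1/\varepsilon))$ [10]. DIME matches them up to the factor $\log\Xi$. On paths and rings we have $N=O(\sqrt\chi)$, so this factor disappears.

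The last theorem shows that averaging cannot achieve these rates, and that large gains are unavoidable. To state it, call a maximal run of local steps a *segment*. On the problem $f_i(x)=Lx^2/4$, let $\phi_{i,u}$ be the derivative of the output with respect to the model of client $i$ just after local step $u$. The *sensitivity* $\Lambda$ is the maximum over segments of $\sum_i\max_u|\phi_{i,u}|$. Averaging methods have $\Lambda\le1$.

**Theorem 4.7 (Limits of averaging).** *There is an absolute constant $c>0$ for which the following holds. Let $\varepsilon\le c\min\{\sqrt{L\Delta},\zeta,\sigma/\sqrt N\}$. Consider a predetermined method with $C$ rounds and any number of local steps. Suppose that it achieves $\mathbb E|f'(\hat x)|^2\le\varepsilon^2$ on every one-dimensional problem that satisfies Assumptions 4.1–4.2 and $|f_i'-f'|\le\zeta$.*

*(a) Suppose it is an averaging method, and $\hat x$ is a fixed convex combination of the models at a time drawn from a fixed distribution. Then*
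$$C\ge c\,\frac{L\Delta}{\varepsilon^2}\,\min\Big\{\frac\zeta\varepsilon,\ \frac{\sigma^2}{N\varepsilon^2}\Big\}.$$

*(b) Suppose instead that the rounds are arbitrary linear maps and $\hat x$ is a final model. Suppose also that $|\gamma_i|\le1/L$, and that each client's step sizes keep one sign within each segment. Then*
$$C+1\ge c\,\min\Big\{\frac{\zeta}{\Lambda\varepsilon},\ \frac{\sigma^2}{N\varepsilon^2}\Big\},$$
*even if the guarantee is required only on $(L/4)$-strongly convex problems.*

Part (a) is tight on the complete graph. Local SGD attains the first term, and averaging after every step attains the second [5]. So no schedule improves on the better of these two methods, whereas DIME removes the entire factor $\min\{\cdot,\cdot\}$.

Part (b) applies to the linear versions of DIME. Any such method that uses polylogarithmically many rounds on strongly convex problems must amplify some perturbation by a factor of order $\zeta/\varepsilon$, up to logarithms. In the other direction, Appendix B.4 shows that polylogarithmically many bits of precision suffice for Theorem 4.4.

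## 5 Related Work

**Memory-efficient training.** BAdam [2] and DECA [1] keep optimizer state for one block at a time. LOMO [21] applies gradients during backpropagation, which is how the local step in (1) can avoid a gradient buffer. ZeRO [22] divides explicit optimizer state among the workers. DIME shares the aim of exploiting redundancy across workers, but allocates no state. The use of the discrepancy in DECA, which builds on quasi-global momentum [3], prompted this work. Both of those methods write the discrepancy into a separate buffer. In DIME the discrepancy is the buffer.

**Decentralized rates.** Optimal or nearly optimal methods with auxiliary state appear in [10–14]. Among stateless methods, decentralized and Local SGD are analyzed in [5]. NEAR-DGD$^+$ [17] reaches the unaccelerated gradient complexity on deterministic problems by gossiping more and more often. Lower bounds on drift for convex problems and constant step sizes appear in [5, 18–20], while Theorem 4.7(a) covers nonconvex problems and all schedules. It is known that a tiny local step followed by a large outer step reproduces minibatch SGD [18, 19]. That argument needs a stored copy of the starting point, which our opposite signs remove. The impossibility result of [6] assumes a time-invariant rule shared by all clients, so it does not apply here.

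**Acceleration by step sizes.** Silver step sizes [7] partially accelerate gradient descent, and their rate is now known to be optimal among predetermined schedules [8, 9]. Negative step sizes have been shown to help in min-max problems [29]. Corollary 4.6 shows that full acceleration by scalar schedules is possible on three or more machines.

**Tools.** We use several classical ideas: Chebyshev step sizes [23], finite-time consensus through reciprocal eigenvalues [24], Kron reduction [26], and the in-place evaluation of a linear map one row at a time [27]. Node-dependent coefficients also appear in graph filter design [25], where a node combines several successive shifts of a signal and therefore needs extra storage.

## 6 Conclusion

The discrepancy between neighboring models can carry the whole state of an optimizer. As a result, decentralized SGD with suitable scalar coefficients is sample-optimal, nearly communication-optimal and fully accelerated on heterogeneous data. Its familiar drift penalty comes from ordinary averaging and is not forced by the lack of auxiliary vectors.

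The construction has limits. It needs large gains and extra precision. Except for the SGD variant in Appendix B.4, its schedule is computed from a known, fixed matrix $W$. We do not know whether two clients suffice for full acceleration, or whether the factor $\log\Xi$ can be removed on every graph.

# Appendix

## A Proof of Theorem 4.4

Constants in $O(\cdot)$ may depend on $r$ and $k$.

### A.1 Preliminary Lemmas

**Lemma A.1 (Anchored Laplacian).**

1. *The eigenvalues of $\mathcal L_{UU}$ lie in $[\lambda/N,2]$, and all but the smallest are at least $\lambda$.*
2. *We have $H\mathbf 1=\mathbf 1$, $\|H\|\le3N\chi$ and $\mathcal LH=\binom K0$.*
3. *We have $K\mathbf 1=0$, and the other eigenvalues of $K$ lie in $[\lambda,2]$. In particular, $K_{pp}\ge\lambda/2$.*
4. *The graph on $P$ that joins $p$ and $j$ when $|K_{pj}|\ge\lambda/r$ is connected.*

*Proof.* For $z$ supported on $U$,
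$$z^\top\mathcal Lz\ge\lambda\min_c\|z-c\mathbf 1\|^2\ge\lambda(1-|U|/N)\|z\|^2 .$$
Together with $\mathcal L\preceq2I$ and Cauchy interlacing, this gives part 1. Part 2 follows from part 1, the definition of $H$, and $\mathcal L\mathbf 1=0$.

The matrix $K$ is a Schur complement, so $K\preceq\mathcal L_{PP}\preceq2I$. Also,
$$x^\top Kx\ge\lambda\min_c\|Hx-c\mathbf 1\|^2\ge\lambda\min_c\|x-c\mathbf 1\|^2,$$
which gives part 3. Finally, for a nonempty proper subset $I$ of $P$,
$$-\sum_{p\in I,\ j\notin I}K_{pj}=\mathbf 1_I^\top K\mathbf 1_I\ge\lambda|I|(r-|I|)/r .$$
So some pair across the cut has $|K_{pj}|\ge\lambda/r$. ∎

**Lemma A.2 (Filters).** *Let $\tau\in(0,1/2]$. There are a polynomial $q(z)=\prod_{j=1}^n(1-\alpha_jz)$ and a number $\theta_0$, with*
$$0<\alpha_j\le N\chi,\qquad n=O\big(\sqrt\chi\log(N\chi/\tau)\big),\qquad\theta_0\ge(\tau/N\chi)^{O(1)},$$
*such that*
$$\|q(\operatorname{diag}(a)\mathcal L)-H\Pi\|\le\tau$$
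*whenever $a_i=1$ on $U$ and $|a_p|\le\theta_0$ on $P$. The same conclusion holds with $n\le N$ for some $\theta_0>0$.*

The matrix $q(\operatorname{diag}(a)\mathcal L)$ is exactly the effect of $n$ gossip rounds with gains $\alpha_ja_i$.

*Proof.* If $U$ is empty, take $q=1$. Otherwise, let $A=\operatorname{diag}(a)\mathcal L$, and let $A_0$ be the same matrix with $a_p=0$ on $P$. Then
$$A_0=V\begin{pmatrix}0&0\\0&\mathcal L_{UU}\end{pmatrix}V^{-1},\qquad V=\begin{pmatrix}I&0\\-\mathcal L_{UU}^{-1}\mathcal L_{UP}&I\end{pmatrix},$$
and $\omega:=\|V\|\,\|V^{-1}\|\le9N^2\chi^2$. Since $q(0)=1$,
$$\|q(A_0)-H\Pi\|\le\omega\,\|q(\mathcal L_{UU})\|. \tag{4}$$
For the version with $n\le N$, let the roots of $q$ be the eigenvalues of $\mathcal L_{UU}$. Then $q(A_0)=H\Pi$, and $\theta_0$ exists by continuity.

For the other version, let $z_1$ be the smallest eigenvalue of $\mathcal L_{UU}$. With $T_m$ the Chebyshev polynomial of degree $m=n-1$, take
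$$q(z)=\Big(1-\frac z{z_1}\Big)\ T_m\Big(\frac{2+\lambda-2z}{2-\lambda}\Big)\Big/\,T_m\Big(\frac{2+\lambda}{2-\lambda}\Big).$$
Then $q(z_1)=0$. On $[0,2]$ we have $|q|\le2N\chi$, and on $[\lambda,2]$ we have $|q|\le4N\chi e^{-m\sqrt{2\lambda}}$. By Lemma A.1, a degree of the stated order makes the right side of (4) at most $\tau/2$.

It remains to compare $q(A)$ with $q(A_0)$. Let $\mathcal C$ be the curve in $\mathbb C$ at distance $n^{-2}$ from $[0,2]$. It lies within the ellipse with foci $0$ and $2$ and semi-major axis $1+n^{-2}$. By Bernstein's inequality, a polynomial of degree at most $n$ exceeds its maximum on $[0,2]$ by a factor of at most $\exp(n\operatorname{arccosh}(1+n^{-2}))\le5$ inside this ellipse. Hence $|q|\le10N\chi$ on $\mathcal C$.

On and outside $\mathcal C$ we have $\|(z-A_0)^{-1}\|\le\omega n^2$. Also $\|A-A_0\|\le2\theta_0$. Suppose that $4\theta_0\omega n^2\le1$. Then $\mathcal C$ encloses the spectrum of $A$, and the two resolvents differ by at most $4\theta_0\omega^2n^4$ on $\mathcal C$. Cauchy's integral formula gives
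$$\|q(A)-q(A_0)\|=O(N\chi\,\omega^2n^4\,\theta_0).$$
This is at most $\tau/2$ for a $\theta_0$ of the stated size. ∎

An *anchor step* is a map $x\mapsto x-\operatorname{diag}(b)Kx$ on $\mathbb R^r$. It is the effect on the anchors of one gossip round applied to the state $Hx$.

**Lemma A.3 (Anchor steps generate all recombinations).** *Let $Z\in\mathbb R^{r\times r}$ satisfy $Z\mathbf 1=\mathbf 1$, and let $\tau\in(0,1/2]$. Some product of $O(1)$ anchor steps, with gains at most $(\chi\|Z\|/\tau)^{O(1)}$, is within $\tau$ of $Z$. The number of steps is bounded in terms of $r$ alone.*

*Proof.* In this proof, "polynomial" means at most $(\chi\|Z\|/\tau)^{O(1)}$. Call a matrix of polynomial norm *realizable* if it can be approximated to any inverse-polynomial accuracy by anchor steps with polynomial gains, where the number of steps depends only on $r$. A product of boundedly many realizable matrices is realizable.

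*Step 1: an anchor can read any other anchor's discrepancy.* Write $K_l=Ke_l$. We claim that $I+t\,e_pK_l^\top$ is realizable for all $p$ and $l$ and all $t$ of polynomial size. We use induction on the distance from $p$ to $l$ in the graph of Lemma A.1(4). If $p=l$, the matrix is itself an anchor step.

Otherwise, let $j$ be a neighbor of $p$ that is closer to $l$. Put
$$\ell=K_p/K_{pp},\qquad S(c)=I+(c-1)e_p\ell^\top .$$
Then $\ell_p=1$ and $|\ell_j|\ge\lambda/(2r)$. Each $S(c)$ is an anchor step, and $S(c)^{-1}=S(1/c)$ for $c\ne0$. For every vector $\varphi$,
$$S(1/c)\,\big(I+c\,e_j\varphi^\top\big)\,S(c)=I+\big(c\,e_j+(1-c)\ell_je_p\big)\big(\varphi+(c-1)\varphi_p\ell\big)^\top .$$
Take $\varphi=tK_l/\ell_j$. The middle factor on the left is realizable by induction. The right side differs from
$$J_l(t):=I+t\,e_p(K_l-K_{lp}\ell)^\top$$
by at most $c$ times a polynomial. Choosing $c$ inverse-polynomially small shows that $J_l(t)$ is realizable. The vector $K_l-K_{lp}\ell$ has $p$-th entry zero, so
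$$I+t\,e_pK_l^\top=J_l(t)\,S(1+tK_{lp}).$$
This proves the claim.

*Step 2: row operations.* Let $\varphi\perp\mathbf 1$ have polynomial norm. By Lemma A.1(3), $\varphi=\sum_lt_lK_l$ with $\|t\|\le\chi\|\varphi\|$. Fix $p$, and define $\ell$, $S$ and $J_l$ as in Step 1. Since each $K_l-K_{lp}\ell$ has $p$-th entry zero,
$$I+e_p\varphi^\top=\Big(\prod_{l\ne p}J_l(t_l)\Big)\,S(1+\varphi_p).$$
So this matrix is realizable.

*Step 3: general matrices.* The leading principal minors of $Z+cI$ are monic polynomials in $c$, with at most $r^2$ roots in total. Hence there is a $c$ in $[0,\tau/(2+2\|Z\|)]$ at inverse-polynomial distance from all these roots. The matrix $Z'=(Z+cI)/(1+c)$ is within $\tau/2$ of $Z$ and fixes $\mathbf 1$. Its leading principal minors are at least inverse-polynomial in absolute value.

Let $Z_p$ have the first $p$ rows of $Z'$ and the remaining rows of $I$. Its determinant is the $p$-th leading minor, so $Z_p^{-1}$ has polynomial norm. The matrices $Z_p$ and $Z_{p-1}$ differ only in row $p$, and both fix $\mathbf 1$. Therefore $Z_pZ_{p-1}^{-1}=I+e_p\varphi^\top$ for some $\varphi\perp\mathbf 1$. So $Z'$ is a product of $r$ matrices from Step 2. ∎

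**Lemma A.4 (Update stage).** *Let $Q$ be invertible with $Qe_1=\mathbf 1$. Let $\Psi$ be a composition of at most $k+1$ elementary operations, let $\tau\in(0,1/2]$, and put $\Xi'=N\chi M\|Q\|\|Q^{-1}\|/\tau$. There are $O(\min\{N,\sqrt\chi\log\Xi'\})$ gossip rounds, with gains at most $\Xi'^{\,O(1)}$, whose composition $\mathcal M$ satisfies*
$$\|\mathcal M(X)-HQ\,\Psi(Q^{-1}\Pi X)\|\le\tau\|X\|\qquad\text{for all }X .$$

*Proof.* All maps act on the $d$ coordinates separately, so we may take $d=1$. A linear elementary operation $A$ becomes $QAQ^{-1}$, which fixes $\mathbf 1$.

Now consider a nonlinear operation $\mathcal N:s_r\mapsto\varphi(s_r)$. Let $\ell=K_r/K_{rr}$, and let $Q_0$ have the columns
$$\mathbf 1,\qquad e_j-\ell_je_r\quad(1<j<r),\qquad e_r .$$
This matrix is unit lower triangular, and the last row of its inverse is $\ell^\top$. Hence $Q_0\mathcal NQ_0^{-1}$ is the map
$$x_r\leftarrow x_r-\ell^\top x+\varphi(\ell^\top x).$$
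Since $\ell^\top x=(Kx)_r/K_{rr}$, this is an anchor step with a nonlinear gain. The map $Q\mathcal NQ^{-1}$ is its conjugate by $QQ_0^{-1}$, a matrix that fixes $\mathbf 1$.

So $Q\Psi Q^{-1}$ is a composition of $O(1)$ anchor steps and matrices that fix $\mathbf 1$. Each of these maps is $\Xi'^{\,O(1)}$-Lipschitz and fixes $0$. By Lemma A.3, a composition of $O(1)$ anchor steps with gains at most $\Xi'^{\,O(1)}$ approximates it at every $x$ with error at most $\tau\|x\|/(2\|H\|)$.

To run these steps on the network, apply $H\Pi$ before each one and once at the end. By Lemma A.1(2), a gossip round with zero gains on $U$ then performs the anchor step exactly. Finally, replace each $H\Pi$ by a filter from Lemma A.2 with $a_p=0$ on $P$; this is RELAX. There are $O(1)$ maps in total, each $\Xi'^{\,O(1)}$-Lipschitz and fixing $0$. So a filter accuracy of $\Xi'^{\,-O(1)}$ keeps the additional error below $\tau\|X\|/2$. ∎

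### A.2 Proof Details

In this proof, $\mathsf p$ denotes a quantity at most $(N\chi)^{O(1)}$ that does not depend on $\delta$, $\theta$, $t$ or $R_t$. Its value may change from line to line.

Set $\delta=\Xi^{-C_0}$ for a sufficiently large constant $C_0$. Take the collection filter $q$ from Lemma A.2 with accuracy $\delta^2$, and let $\theta=\min\{\theta_0,\delta\}$. We prove by induction that the state at the start of iteration $t$ is
$$X^t=Es^t+D^t,\qquad\|D^t\|_{\mathbb E}\le\theta\delta^2S_t. \tag{5}$$
This holds at $t=0$ with $s^0=0$ and $D^0=0$. Assume that it holds at $t$, and drop the index $t$.

**Accumulation.** By (3) and (5), $\|x_i-y\|_{\mathbb E}\le\mathsf p\delta S\le\eta S$. This is one of the claims of the theorem.

Let $\rho$ be the largest value of $\|x_i-y\|_{\mathbb E}$ over all clients and all local steps of this iteration. Each stochastic gradient has $\|\cdot\|_{\mathbb E}$-norm at most $G+L\|x_i\|_{\mathbb E}\le L(S+\rho)$. The step sizes of a client have absolute sum at most $\delta/L$. Therefore $\rho\le\mathsf p\delta S+\delta(S+\rho)$, which gives $\rho\le\mathsf p\delta S\le S$.

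Let $g_i$ be the mean of the $R$ gradients used by client $i$. Let $\mathbf g$ have these vectors as rows, and let $\bar g$ be their average. Then $\|g_i\|_{\mathbb E}\le2LS$.

Let $\nu$ be the average of the $NR$ differences between a stochastic gradient and the true local gradient at the same point. These are martingale differences, so $\nu$ has conditional mean zero and $\mathbb E\|\nu\|^2\le\sigma^2/(NR)$. By smoothness,
$$\|\bar g-\nabla f(y)-\nu\|_{\mathbb E}\le L\rho\le\mathsf p\delta LS. \tag{6}$$
The state after the local steps is $Y=X-(\delta/L)\operatorname{diag}(a)\mathbf g$, and $\|Y\|_{\mathbb E}\le\mathsf pS$.

**Collection.** The state becomes $Y'=q(\operatorname{diag}(a)\mathcal L)Y$. Put $Z=Y'-Es$. Since $H\Pi E=E$,
$$Z=\big(q(\operatorname{diag}(a)\mathcal L)-H\Pi\big)Y+H\Pi\Big(D-\frac\delta L\operatorname{diag}(a)\mathbf g\Big).$$
On the anchors, $|a_p|\le\theta\le\delta$. Hence
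$$\|Z\|_{\mathbb E}\le\mathsf p\delta^2S,\qquad\|Y'\|_{\mathbb E}\le\mathsf pS. \tag{7}$$

The rows of $Q^{-1}$ are $\mathbf 1^\top/r$, the vectors $u_j^\top/\delta$, and $-\psi^\top/(\theta\delta N)$. Also,
$$Q^{-1}\Pi Y'=\binom s0+Q^{-1}\Pi Z .$$
By (7), the first $r-1$ rows are within $\mathsf p\delta S$ of $s$.

For the last row, (7) is too weak, and we use the conservation law. Let $\pi_i=1/a_i$. Then $\pi^\top\operatorname{diag}(a)\mathcal L=\mathbf 1^\top\mathcal L=0$, so $\pi^\top Y'=\pi^\top Y$. Subtracting $\pi^\top Es$ from both sides gives the exact identity
$$\frac{\psi^\top\Pi Z}{\theta}+\sum_{i\in U}Z_i=\pi^\top D-\frac{\delta N}L\,\bar g .$$
So the last row of $Q^{-1}\Pi Y'$ equals
$$\frac{\bar g}L+\frac1{\delta N}\Big(\sum_{i\in U}Z_i-\pi^\top D\Big).$$
Since $\|\pi\|\le\mathsf p/\theta$, the bounds (5) and (7) show that the second term has $\|\cdot\|_{\mathbb E}$-norm at most $\mathsf p\delta S$. Together with (6), this gives
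$$\Big\|Q^{-1}\Pi Y'-\Big(s,\ \frac{\nabla f(y)+\nu}L\Big)\Big\|_{\mathbb E}\le\mathsf p\delta S. \tag{8}$$

**Update.** Define $s^{t+1}=\Phi_t(Q^{-1}\Pi Y')$. The map $\Phi_t$ is $M^k$-Lipschitz, so (8) gives $\|e^t\|_{\mathbb E}\le M^k\mathsf p\delta S\le\eta S$.

Let $\Psi$ consist of the operations of $\Phi_t$, followed by the operation that sets $s_r$ to zero. Then $HQ\Psi(Q^{-1}\Pi Y')=Es^{t+1}$. Apply Lemma A.4 with $\tau=\theta\delta^2/\mathsf p$, where $\mathsf p$ is the factor in the bound on $Y'$ in (7). The resulting state satisfies
$$\|X^{t+1}-Es^{t+1}\|_{\mathbb E}\le\theta\delta^2S_t\le\theta\delta^2S_{t+1}.$$
This is (5) at $t+1$.

**Cost.** With the first version of Lemma A.2, the quantities $1/\delta$, $1/\theta$ and $\Xi'$ are all at most $\Xi^{O(1)}$. An iteration therefore takes $O(\sqrt\chi\log\Xi)$ rounds, with gains at most $\Xi^{O(1)}$. With the second version, it takes $O(N)$ rounds. No coefficient depends on the samples, and nonlinear gains arise only from nonlinear elementary operations. ∎

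## B Additional Theoretical Analysis

### B.1 Proof of Corollary 4.5

Simulate SGD with step size $1/L$ for $T$ iterations, with
$$T=\Big\lceil\frac{16L\Delta}{\varepsilon^2}\Big\rceil,\qquad R_t=1+\Big\lfloor\frac{16\sigma^2}{N\varepsilon^2}\Big\rfloor,\qquad\eta=\frac{\varepsilon}{100\,T(G+\varepsilon)}.$$
Then $y^{t+1}=y^t-(\nabla f(y^t)+\nu^t)/L+e^t$. Write $S=S_T$ and $A=\frac1T\sum_{t<T}\mathbb E\|\nabla f(y^t)\|^2$.

Summing the step lengths gives $LS\le G+T(\sqrt A+\sigma)+T\eta LS$. Since $T\eta\le1/2$ and $\sigma\le G$, it follows that $LS\le4T(G+\sqrt A)$. Therefore
$$L\eta S\le(\varepsilon+\sqrt A)/25 .$$

By smoothness,
$$f(y^{t+1})\le f(y^t)-\frac{\|\nabla f(y^t)\|^2}{2L}+\frac L2\Big\|e^t-\frac{\nu^t}L\Big\|^2 .$$
Taking expectations and summing over $t$,
$$A\le\frac{2L\Delta}T+\frac{2\sigma^2}{NR_t}+2(L\eta S)^2\le\frac{\varepsilon^2}4+\frac4{625}(\varepsilon^2+A).$$
So $\sqrt A\le0.51\varepsilon$. For a client's model at a uniformly random $t<T$, we obtain $\|\nabla f(x_i^t)\|_{\mathbb E}\le\sqrt A+L\eta S\le\varepsilon$. ∎

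### B.2 Proof of Corollary 4.6

Let $\beta=\kappa^{-1/2}$, let $x^\star$ be the minimizer, and let $f^\star=f(x^\star)$. Nesterov's method [28] is
$$y=\frac{x+\beta z}{1+\beta},\qquad x^+=y-\frac gL,\qquad z^+=(1-\beta)z+\beta y-\frac\beta\mu\,g .$$
Use the registers $y$ and $v=z-y$, so that $x=y-\beta v$. This is a linear 3-register method with $M=O(\sqrt\kappa)$. We use the standard potential
$$\mathcal V=f(x)-f^\star+\frac\mu2\|z-x^\star\|^2 .$$

**One step.** First let $g=\nabla f(y)$. We have $f(x^+)\le f(y)-\|g\|^2/(2L)$ and $\beta(z-y)=y-x$. Expanding $\|z^+-x^\star\|^2$ and using convexity of the squared norm gives
$$\mathcal V^+\le f(y)-f^\star+(1-\beta)\Big[\langle g,x-y\rangle+\frac\mu2\|z-x^\star\|^2\Big]+\beta\Big[\langle g,x^\star-y\rangle+\frac\mu2\|y-x^\star\|^2\Big].$$
By strong convexity, the right side is at most $(1-\beta)\mathcal V$. By smoothness, adding mean-zero noise $\nu$ to $g$ raises the expectation by at most $\mathbb E\|\nu\|^2/L$.

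The function $\sqrt{f-f^\star}$ is $\sqrt{L/2}$-Lipschitz. So perturbing $(y,v)$ by $e$ changes $\sqrt{\mathcal V}$ by at most $\sqrt{2L}\,\|e\|$. Hence
$$\sqrt{\mathbb E\mathcal V_{t+1}}\le\sqrt{(1-\beta)\,\mathbb E\mathcal V_t+\frac{\sigma^2}{LNR_t}}+\sqrt{2L}\,\eta S_t. \tag{9}$$

**Parameters.** Put $\Delta_t=2\Delta(1-\beta/2)^t$, and let $T$ be the first index with $\Delta_T\le\varepsilon/16$. Then $\Delta_T\ge\varepsilon/32$. Set
$$R_t=1+\Big\lfloor\frac{4\sigma^2}{NL\beta\Delta_t}\Big\rfloor,\qquad\bar S=\frac GL+8\sqrt{\frac\Delta\mu},\qquad\eta=\frac{\beta\sqrt{\Delta_T}}{8\sqrt{2L}\,\bar S}.$$

**Induction.** We show that $\mathbb E\mathcal V_t\le\Delta_t$ for $t\le T$. This holds at $t=0$. The points $x$, $y$ and $z$ all lie within $\sqrt{2\mathcal V/\mu}$ of $x^\star$, and $\|x^\star\|\le\sqrt{2\Delta/\mu}$. So the induction hypothesis gives $S_t\le\bar S$. Then (9) yields
$$\sqrt{\mathbb E\mathcal V_{t+1}}\le\Big(\sqrt{1-3\beta/4}+\beta/8\Big)\sqrt{\Delta_t}\le\sqrt{\Delta_{t+1}} .$$

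**Output.** Since $\|y-x\|\le2\beta\sqrt{2\mathcal V/\mu}$, we have $\sqrt{f(y)-f^\star}\le3\sqrt{\mathcal V}$. Therefore
$$\sqrt{\mathbb Ef(x_i^T)-f^\star}\le3\sqrt{\Delta_T}+\sqrt{L/2}\,\eta\bar S\le4\sqrt{\Delta_T}\le\sqrt\varepsilon .$$
Finally, $T=O(\sqrt\kappa\log(2\Delta/\varepsilon))$. Summing a geometric series gives $\sum_{t<T}R_t=T+O(\sigma^2/(N\mu\varepsilon))$. ∎

### B.3 Proof of Theorem 4.7

Rescale so that $L=1$. The idea is that a drifting client spends little time near the optimum, so it barely notices a small bump placed there.

**The bump inequality.** Choose numbers $\zeta_i$ with sum zero and $\zeta/2\le|\zeta_i|\le\zeta$. Fix $\varepsilon'\le\zeta/120$, and put $w=10\varepsilon'$. Consider the two noiseless problems
$$f_i'(x)=\frac x2+\zeta_i\qquad\text{and}\qquad f_i'(x)=\frac x2+\zeta_i+\Big(w-\frac{|x|}4\Big)_+ .$$
All slopes of these derivatives lie in $[1/4,3/4]$. The initial gaps are at most $2w^2$. We will take $\varepsilon'\le3\varepsilon$, so both problems are admissible when $c$ is small.

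Suppose that the output at some fixed time has $|f'|\le\varepsilon'$ on both problems. Then $|\hat x|\le2\varepsilon'$ on the first, and $|\hat x|\ge\frac43(w-\varepsilon')=12\varepsilon'$ on the second. So the two outputs differ by at least $w$.

The second run follows the same linear recursion as the first, with the bump as an additional forcing term. Let $x_{i,u}$ be its query points, and let $\gamma_{i,u}$ be the step sizes. The bump has height $w$ and is supported on $[-4w,4w]$, so
$$1\le\sum_{i,u}|\phi_{i,u}\gamma_{i,u}|\ \mathbb 1\{|x_{i,u}|\le4w\}.$$

A step with $|\gamma|\le1$ does not change the sign of $f_i'$. Within a segment each client therefore moves monotonically, and its visits to $[-4w,4w]$ are consecutive. On this interval, $|f_i'|\ge\zeta/2-3w\ge\zeta/4$. So the step sizes of all visits except the last have absolute sum at most $32w/\zeta$. Writing $u(i,I)$ for the last visit of client $i$ in segment $I$, if there is one, we obtain
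$$1\le\frac{320\varepsilon'}\zeta\sum_I\sum_i\max_{u\in I}|\phi_{i,u}|+\sum_I\sum_i\big|\phi_{i,u(i,I)}\,\gamma_{i,u(i,I)}\big| . \tag{10}$$

**Part (b).** Take $\varepsilon'=\varepsilon$. On the problem $f_i'(x)=x/2$ with independent gradient noise $\pm\sigma$, the output has variance $\sigma^2\sum\phi_{i,u}^2\gamma_{i,u}^2$. The guarantee forces this to be at most $4\varepsilon^2$. There are at most $C+1$ segments, so (10) and the Cauchy–Schwarz inequality give
$$1\le\frac{320(C+1)\Lambda\varepsilon}\zeta+\frac{2\varepsilon\sqrt{N(C+1)}}\sigma .$$
One of the two terms is at least $1/2$, which proves (b).

**Part (a): each accurate output needs many recent rounds.** Take $\varepsilon'=3\varepsilon$. Number all steps consecutively, set $\gamma_t=0$ at the rounds, and let $\tau_t=\sum_{u\le t}\gamma_u$.

Consider the two problems above together with a third one: $f_i'(x)=x/4$ with independent noise $\pm\sigma$. Call a time *good* if the output at that time has $\mathbb E|f'|^2\le\varepsilon'^2$ on all three problems. By Markov's inequality, the output time is good with probability at least $2/3$.

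Fix a good time $t$, and discard all later steps. The step sizes are common and the mixing matrices are stochastic, so
$$\phi_{i,u}=p_{i,u}\,\varrho_u,\qquad\varrho_u=\prod_{u<u'\le t}\Big(1-\frac{\gamma_{u'}}2\Big)\le e^{-(\tau_t-\tau_u)/2}.$$
Here $(p_{i,u})_i$ is a probability vector that is constant within each segment. Define
$$n(t)=1+\sum_{\text{rounds }u\le t}e^{-(\tau_t-\tau_u)/2}.$$
Every segment ends at a round or at time $t$, so $\sum_I\max_{u\in I}\varrho_u\le n(t)$.

Since $(1-\gamma/4)^2\ge1-\gamma/2$, the output on the third problem has variance at least $\sigma^2\sum p_{i,u}^2\gamma_u^2\varrho_u$. As $t$ is good, this is at most $16\varepsilon'^2$. In the last sum of (10), apply the Cauchy–Schwarz inequality to the factors $\sqrt{\varrho_u}$ and $p_{i,u}\gamma_u\sqrt{\varrho_u}$. This gives
$$1\le\frac{320\varepsilon'\,n(t)}\zeta+\frac{4\varepsilon'\sqrt{N\,n(t)}}\sigma .$$
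Therefore
$$n(t)\ge m:=\min\Big\{\frac\zeta{640\varepsilon'},\ \frac{\sigma^2}{64N\varepsilon'^2}\Big\},$$
and $m\ge2$ when $c$ is small.

Choose a maximal set of good times $t_1,\dots,t_J$ whose values $\tau_{t_j}$ are pairwise at least $1$ apart. Each round contributes at most $\sum_{l\ge0}e^{-l/2}\le3$ to $\sum_jn(t_j)$. So $Jm\le J+3C$, and hence
$$C\ge Jm/6. \tag{11}$$

**Part (a): there are many accurate outputs.** Define
$$g_t=2\sqrt e\,\varepsilon\,\exp\Big(-\frac12\min_j|\tau_t-\tau_{t_j}|\Big),\qquad x_0=0,\qquad x_t=x_{t-1}+\gamma_tg_{t-1}.$$
Then
$$|g_t-g_{t-1}|\le(e^{\gamma_t/2}-1)\,g_{t-1}\le x_t-x_{t-1}.$$
Let $-f'$ interpolate the points $(x_t,g_t)$ linearly. Beyond the two ends, let it fall to zero with slope of magnitude $1$ and then stay at zero. The function $f$ is $1$-smooth. Give it to every client, without noise. Then every client follows the sequence $x_t$.

By maximality, every good time $t$ has $\min_j|\tau_t-\tau_{t_j}|<1$, and so $g_t\ge2\varepsilon$. The output thus has $\mathbb E|f'|^2\ge\frac23\cdot4\varepsilon^2>\varepsilon^2$. This problem therefore cannot be admissible, which means that
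$$\Delta<f(0)-\inf f\le\frac32\sum_t\gamma_tg_{t-1}^2+\frac12\max_tg_t^2\le\Big(3eJ+\frac12\Big)4e\varepsilon^2\le100J\varepsilon^2 .$$
Here we compared the sum with the integral of $e^{-\min_j|\tau-\tau_{t_j}|}$, which is at most $2J$. The comparison loses at most a factor $e$, because $\gamma_t\le1$. So $J\ge\Delta/(100\varepsilon^2)$, and (11) proves (a). ∎

### B.4 Required Knowledge and Precision

**SGD needs no anchors.** For Corollary 4.5 with $\Gamma=\sqrt\chi\log\Xi$, the clients need only $N$, $\chi$ and a locally checkable choice of signs, rather than the whole matrix $W$.

Choose $\varsigma\in\{\pm1\}^N$ so that no single flip increases the weight of the corresponding cut, and put $m=\mathcal L\varsigma$. Then
$$|m_i|=2\sum_{j:\,\varsigma_j\ne\varsigma_i}w_{ij}\ge1-w_{ii}\ge\lambda/2 .$$
Suppose that $X=\mathbf 1y^\top+D$, where $y$ is the mean model and $\|D\|_{\mathbb E}\le\delta^2S$. Take $R$ local steps of size $\delta/(m_iRL)$. The accumulation argument of Appendix A.2 applies with an extra factor $2\chi$, so (6) holds. The new state $Y$ has a mean $\bar Y$ within $\mathsf p\delta S$ of $y$.

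One round with gains $-\varsigma_i/\delta$ changes the mean to
$$\bar Y+\frac{m^\top Y}{N\delta}=\bar Y+\frac{m^\top D}{N\delta}-\frac{\bar g}L .$$
This is an SGD step with error at most $\mathsf p\delta S$. Now run $O(\sqrt\chi\log\Xi)$ rounds with the Chebyshev gains for $[\lambda,2]$, equal at all clients. They preserve the mean and restore $\|D\|_{\mathbb E}\le\delta^2S$. So the error bounds of Theorem 4.4 hold for this simpler method.

**Finite precision suffices.** In Lemma A.2, take the Chebyshev degree to be a power of two. Order the factors by repeated use of the classical splitting
$$T_{2l}-\cos\vartheta=2\Big(T_l-\cos\frac\vartheta2\Big)\Big(T_l+\cos\frac\vartheta2\Big).$$
Each dyadic group of factors then has the form $(T_l(z)-c)/(T_l(z_0)-c)$, with $|c|\le1$ and $z_0=(2+\lambda)/(2-\lambda)$. This is at most $2\chi$ in absolute value on $[-1,z_0]$.

Any run of consecutive factors consists of $O(\log\Xi)$ such groups, and possibly the factor $1-z/z_1$. So the corresponding polynomial is at most $\Xi^{O(\log\Xi)}$ in absolute value on $[0,2]$. The contour in the proof of Lemma A.2 gives a bound of the same form for the corresponding matrix.

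An iteration contains $O(1)$ filters and anchor steps. Hence its intermediate states have $\|\cdot\|_{\mathbb E}$-norm at most $\Xi^{O(\log\Xi)}S_t$, and an error made in any round grows by a factor of at most $\Xi^{O(\log\Xi)}$ before the iteration ends. Errors in the local steps can be absorbed into $D^t$, and errors in the rounds into $D^{t+1}$.

The first version of Theorem 4.4 therefore remains valid if every step is computed with relative error at most $\Xi^{-C_1\log\Xi}/R_t$, for a sufficiently large constant $C_1$. This corresponds to $O(\log^2\Xi+\log R_t)$ bits of precision.
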